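\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\Fix}{Fix}

\title{The Price in Chaos of `Almost Sure' Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mondal and Ghosh model learning as the iteration of a computable map on codes in $[0,1]$.
We ask which numbers such an iteration can converge to from almost every initial code,
and how chaotic the map must be to do so.
The numbers are exactly those that are limit computable and not Kurtz random.
If the number is not computable, the map has topological entropy greater than $\log 2$,
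and for every such number $\log 2$ is the exact infimum.
One self similar map, read in different computable coordinates, learns all these non-computable numbers.
The same constant governs single orbits: at entropy at most $\log 2$ the limits of computable orbits
are exactly the semicomputable numbers, and this fails for every larger bound.
\end{abstract}

\maketitle

\section{Motivation}\label{intro}

Mondal and Ghosh \cite{mg} encode a classifier as a number $c\in[0,1]$, and a learning method as a
computable iteration $c_{n+1}=\mathcal L(c_n)$. Learning succeeds when
\begin{equation}\label{goal}
\lim_{n\to\infty}c_n=a=\mathcal L(a),
\end{equation}
where $a$ is the code of the target. They argue that the iteration is `almost surely' chaotic,
and that a limit, when there is one, is `almost surely' non-computable and describes a self similar set.

This suggests a question about the targets. \emph{For which $a$ can \eqref{goal} hold for almost every
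initial code? And if $a$ is not computable, does success itself force the learner to be chaotic?}
We answer both parts for computable maps of the interval.
\begin{enumerate}
\item A number can be learned almost surely if and only if it is limit computable and not Kurtz random
(theorem \ref{main}).
\item If such a number is not computable, every map that learns it almost surely has entropy greater than $\log 2$.
Entropy below $\log2+\varepsilon$ always suffices (theorems \ref{dense} and \ref{main}).
\item A number is the limit of a computable orbit of a computable map of entropy at most $\log 2$ if and only if it is
semicomputable. The constant cannot be raised (theorems \ref{single} and \ref{sharp}).
\end{enumerate}

The closest earlier work is of two kinds. Rojas and Sablik \cite{rs} bound the arithmetical complexity of
attractors of computable maps, and construct a computable interval map with a non-computable Cantor attractor.
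Our first result gives the exact list of possible attractors in the one point case, and it involves a randomness
condition as well as a complexity bound. Rojas and Yampolsky \cite{ry} show that Turing completeness forces
positive entropy within the logistic family. Our lower bounds concern a different task, hold for all computable
interval maps, and have the optimal constant. Rates of convergence of computable fixed point iterations
are studied by Neumann \cite{n}.

Three ingredients are borrowed. The horseshoe that opens the proof of lemma \ref{ratchet} is classical \cite{bc,ru}.
Monotone computable maps with prescribed fixed points, as in lemma \ref{mono}, are standard; see for example \cite{bbry}.
Changing the behaviour of almost every orbit by a conjugacy is an old device; see for example \cite{bb}.
We use no theorem of \cite{mg}. Standard definitions and facts are collected in appendix \ref{app}.

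\section{The Nature of a Learnable Number}\label{nature}

\subsection{Learners as Interval Maps}

In \cite{mg} the map $\mathcal L$ acts on rational codes, and no probability space is specified.
We make two choices. First, $\mathcal L$ is computable as a real function, and so continuous.
This gives $\mathcal L(a)$ a meaning at an irrational limit. Without it, the step number could be stored in
the denominator of $c_n$, and every limit computable number would trivially be a limit.
Second, `almost surely' refers to Lebesgue measure $\lambda$ on the initial code.

\begin{definition}\label{learner}
\textbf{Learner and Basin.}

A learner is a computable map $f:[0,1]\to[0,1]$ (definition \ref{comp}). The basin of $a$ is
$$
\mathcal B_f(a)=\{x: f^n(x)\to a\}.
$$
We say that $f$ learns $a$ almost surely if $\lambda(\mathcal B_f(a))=1$, and that $f$ learns $a$ from a
computable start if $\mathcal B_f(a)$ contains a computable number.
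\end{definition}

If the binary digits of a code are read as the indicator of an accept set, then convergence to an irrational $a$
is pointwise convergence of the accept sets.

We call $x$ \emph{rising} if $f(x)>x$ and \emph{falling} if $f(x)<x$. For a learner both sets are effectively open,
so the set $\Fix(f)$ of fixed points is effectively closed. We write $h(f)$ for topological entropy.

\subsection{Two Elementary Properties}

\begin{lemma}\label{nec}
\textbf{Obstructions to Almost Sure Learning.}

A number that is learned almost surely is limit computable and is not Kurtz random
(definitions \ref{numbers} and \ref{kurtz}).
\end{lemma}
\begin{proof}
By dominated convergence, $a$ is the limit of the computable sequence $\int_0^1 f^n(x)\,dx$.
By continuity $a\in\Fix(f)$. No other fixed point is in the basin, so $\Fix(f)$ is an effectively closed null set.
\end{proof}

\begin{lemma}\label{mono}
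\textbf{Monotone Learners.}

Every semicomputable $a\in[0,1]$ is learned from a computable start by a nondecreasing learner, which has entropy $0$.
\end{lemma}
\begin{proof}
By symmetry let $a=\sup_k q_k$, for a computable sequence of rationals in $[0,1]$. The map
$$
f(x)=\sum_{k\ge1}2^{-k}\max(x,q_k)
$$
is computable and nondecreasing. Points below $a$ are rising, and all other points are fixed.
So the orbit of $0$ converges to $a$.
\end{proof}

\section{Convergence, Chaos and Learning Iterations}\label{body}

We first show that low entropy forces a limit to be simple. We then build a map of slightly higher entropy
that can learn everything lemma \ref{nec} allows.

\subsection{Properties of Iterations of Low Entropy}

\begin{lemma}\label{ratchet}
\textbf{The Ratchet.}

Let $f$ be a learner with $h(f)\le\log2$. Let $z$ be a fixed point and $x<z$. Suppose that all points of $[x,z)$
are falling, and that the orbit of $x$ meets $[z,1]$. Consider the invariant interval
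$$
T=\bigcup_{k\ge0}f^k([x,z]).
$$
\begin{enumerate}[(a)]
\item The orbit of every point of $T\cap[z,1]$ stays in $[z,1]$.
\item If $z$ is not computable, then $T$ contains a point greater than $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $n$ be least with $f^n(x)\ge z$. The point $x'=f^{n-1}(x)$ is rising and below $z$, so $x'<x$.
Let $u$ be the largest point of $[x',x]$ with $f(u)=z$. Then $u<x$, and $f<z$ on $(u,z)$.
The orbit of $x$ leaves $(u,z)$, so $f$ takes a value at most $u$ there. Hence $f(c)=u$ for some $c\in(u,z)$.
Put $J=[u,z]$. The images of $[u,c]$ and $[c,z]$ both contain $J$, and
$$
[x,z]\subseteq J\subseteq f^{n-1}([x,z])\subseteq T.
$$

Pull $J$ back repeatedly through $[u,c]$ and $[c,z]$, using lemma \ref{dyn}(a). For every $N$ this gives a family
$\mathcal W_N$ of $2^N$ compact intervals with disjoint interiors such that
$$
f^j(W)\subseteq J\quad(0\le j\le N),\qquad f^N(W)=J\qquad\text{for all }W\in\mathcal W_N .
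$$

Next, for every $v<z$ some iterate of $[v,z]$ contains $J$. Indeed, an orbit that stayed in $[x,z)$ would
decrease to a fixed point in $[x,z)$. So the orbit of $v$ meets $[0,x]$, and some iterate of $[v,z]$ contains $[x,z]$.

(a) Since $T$ is invariant, it suffices to exclude a point $y\in T$ with $f(y)<z<y$. Suppose $y$ is one.
Then $f^k(J)\supseteq[z,y]$ for some $k\geq 1$. Since $f([z,y])\supseteq[f(y),z]$, we also have
$f^l([z,y])\supseteq J$ for some $l$. Choose a compact interval $W^*\subseteq J$ with
$f^k(W^*)=[z,y]$ and $f^k(\inter W^*)=(z,y)$. As $(z,y)$ misses $J$, the interior of $W^*$ misses every member of
$\mathcal W_{k+l}$. Moreover $f^{k+l}(W^*)\supseteq J$. Lemma \ref{dyn}(b) now gives the contradiction
$$
h(f)\ge\frac{\log(2^{k+l}+1)}{k+l}>\log 2 .
$$

(b) Take a compact rational interval $W$ with $c\in W\subseteq J$. Then $z=f^2(c)\in f^2(W)\subseteq T$.
If $T\subseteq[0,z]$, then $z=\max_W f^2$ is computable.
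\end{proof}

\begin{lemma}\label{noreturn}
\textbf{No Return.}

Let $f$ be a learner with $h(f)\le\log 2$. Suppose that $x$ is falling, $p$ is rising, and
$x<p\le y\le f^n(x)$ for some $n$. Then the whole orbit of $y$ lies above $x$.
\end{lemma}
\begin{proof}
The least fixed point $z$ above $x$ lies in $(x,p)$. Lemma \ref{ratchet}(a) applies, and $y\in[z,f^n(x)]\subseteq T$.
\end{proof}

Conjugation by $x\mapsto1-x$ exchanges left with right and rising with falling.
So each statement in this subsection has a mirror image.

\begin{theorem}\label{single}
\textbf{Limits of Single Orbits at Low Entropy.}

A number $a\in[0,1]$ is learned from a computable start by some learner of entropy at most $\log2$
if and only if it is semicomputable.
\end{theorem}
\begin{proof}
One direction is lemma \ref{mono}. For the other, let $h(f)\le\log2$ and $x_n=f^n(x_0)\to a$, with $x_0$ computable.
If some $x_n$ is fixed then $a$ is computable, so assume that none is. The set
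$$
M=\{m:\ x_{m+1}<x_m<x_n<x_{n+1}\text{ for some }n>m\}
$$
is computably enumerable. For $m\in M$, lemma \ref{noreturn} with $x=x_m$ and $p=y=x_n$ gives $x_m\le a$.
So if $M$ is infinite, $a=\sup_{m\in M}x_m$ is left computable. Let $M'$ be defined with the three inequalities
between the terms reversed. If $M'$ is infinite, $a$ is right computable in the same way.

Suppose both sets are finite. Then, beyond some index, no falling term lies below a rising term.
If there are only finitely many terms of one kind, the sequence is eventually monotone and $a$ is semicomputable.
Otherwise the falling terms tend to $a$, so the rising terms beyond that index are at most $a$.
They form a computable sequence with supremum $a$.
\end{proof}

A large basin gives a stronger conclusion, even when no computable point of it is known.

\begin{theorem}\label{dense}
\textbf{A Non-Computable Limit with Dense Basin Forces Chaos.}

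Let $f$ be a learner. If $a$ is not computable and $\mathcal B_f(a)$ is dense in $[0,1]$, then $h(f)>\log2$.
\end{theorem}
\begin{proof}
Suppose $h(f)\le\log2$. We have $0<a<1$ and $f(a)=a$, and $\Fix(f)$ has empty interior.

\emph{Claim. If falling points accumulate at $a$ from the left, then $a$ is left computable, and at least one of the
following holds:}
\begin{enumerate}
\item[(A)] \emph{$f\ge a$ on $[a,a+\delta]$ for some $\delta>0$;}
\item[(B)] \emph{rising points accumulate at $a$ from the left.}
\end{enumerate}

First suppose that some interval $(a-\delta,a)$ contains no fixed point. Then all its points are falling.
So $a$ is the right endpoint of a component of an effectively open set, and is left computable.
Take a basin point $x\in(a-\delta,a)$. If its orbit stayed below $a$, it would eventually be decreasing,
and so could not tend to $a$. Hence lemma \ref{ratchet} applies with $z=a$, and its two parts give (A).

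Now suppose that fixed points accumulate at $a$ from the left. Given $\delta>0$, take a falling basin point
$x\in(a-\delta,a)$, and let $z<a$ be the least fixed point above it. Lemma \ref{ratchet} applies, and
$T\supseteq[z,a)$ because $T$ contains the orbit of $x$. Take another falling basin point $x'\in(z,a)$.
Its orbit stays in $[z,1]$ and eventually exceeds $x'$. The term just before it first does so is a rising point in
$[z,x']$. This proves (B). Consider the effectively open set
$$
D=\{x:\ x\text{ is falling, and }x<p<f^n(x)\text{ for some rising }p\text{ and some }n\}.
$$
By lemma \ref{noreturn} with $y=f^n(x)$, every basin point in $D$ is at most $a$. By density, $D\subseteq[0,a]$.
By (B), $D$ contains every falling basin point below $a$. So $a=\sup D$ is left computable, and the claim is proved.

\medskip
Since $a$ is not computable, we may assume by symmetry that it is not right computable.
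By the mirror image of the claim, there is $q>a$ such that $[a,q]$ contains no rising point.
Falling points therefore accumulate at $a$ from the right. They also accumulate from the left,
since otherwise $a$ would be the infimum of the falling points above some rational, and so right computable.
Thus (A) or (B) holds.

Suppose (A) holds. Decrease $q$ so that it is rational and falling, and $a\le f(x)\le x$ on $[a,q]$.
The computable sequence
$$
p_0=q,\qquad p_{k+1}=\min_{[p_k,q]}f
$$
is nonincreasing, with a limit $p\in[a,q)$ satisfying $\min_{[p,q]}f=p$. The interval $[p,q]$ is invariant and
contains a basin point, so $p=a$. Then $a$ is right computable, a contradiction.

So (A) fails and (B) holds. Consider the effectively open set
$$
Y=\{y:\ f(y)<x<p<y\text{ for some falling }x\text{ and some rising }p\}.
$$
Let $y\in Y$. By density its witness $x$ can be taken in the basin. If $y<a$, the orbit of $x$ would exceed $y$,
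and lemma \ref{noreturn} would give $f(y)>x$. Hence $Y\subseteq[a,1]$.
Since (A) fails, there are $y>a$ arbitrarily close to $a$ with $f(y)<a$. These belong to $Y$, because falling
and rising points both accumulate at $a$ from the left. So $a=\inf Y$ is right computable, again a contradiction.
\end{proof}

\subsection{Properties of a Self Similar Learner}

The map we need is a binary tree of horseshoes. An orbit can descend from a horseshoe to either child,
and can leak back to the parent. The leaks are narrow, so all slopes stay close to $\pm2$.

Fix a rational $r$ with $0<r\le1/10$, and put
$$
c=\tfrac34-\tfrac r2,\qquad z=1-2r,\qquad \phi_0(t)=1-r-rt,\qquad\phi_1(t)=1-rt .
$$
The maps $\phi_0$ and $\phi_1$ send $[0,1]$ onto $[z,1-r]$ and $[1-r,1]$, reversing orientation. Put
$$
E=[0,\tfrac12],\qquad L=[\tfrac12,c],\qquad R=[c,z],\qquad X=[\tfrac12,1],\qquad B=[0,1].
$$
For a binary word $w=w_1\dots w_n$ let $\phi_w=\phi_{w_1}\circ\dots\circ\phi_{w_n}$.
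Write $E_w,L_w,R_w,X_w,B_w$ for the images of these intervals under $\phi_w$.

\begin{definition}\label{model}
\textbf{The Self Similar Map.}

Let $G:[0,1]\to[0,1+r]$ be the continuous function that is affine on each of $E$, $L$, $R$ and satisfies
$$
G(0)=0,\quad G(\tfrac12)=1+r,\quad G(c)=\tfrac12,\quad G(z)=z,\qquad G\circ\phi_i=\phi_i\circ G\quad(i=0,1).
$$
Let $g:X\to X$ agree with $G$ on $[c,1]$ and be affine on $L$, with $g(\frac12)=1$.
\end{definition}

To construct $G$, consider continuous functions $H:[0,1]\to[0,1+r]$ that fix $0$ and $1$.
Replace $H$ by the function that has the prescribed graph on $[0,z]$ and equals $\phi_i\circ H\circ\phi_i^{-1}$ on $B_i$.
This operation contracts the uniform distance by the factor $r$. Its iterates, started at the identity,
therefore converge to $G$ at a known rate, and $G$ is computable. On $[z,1]$ the values of $G$ lie in $[z-r^2,1]$,
so $g$ does map $X$ into $X$.

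The slopes of $G$ on $E$, $L$, $R$, and the slope of $g$ on $L$, are
$$
2+2r,\qquad-\frac{2+4r}{1-2r},\qquad\frac{2-8r}{1-6r},\qquad-\frac2{1-2r}.
$$
Their absolute values lie in $[2+2r,\,2+10r]$. Affine conjugation preserves slopes, so the approximations to $G$
are $(2+10r)$-Lipschitz. So are $G$ and $g$, and lemma \ref{dyn}(c) gives
\begin{equation}\label{entropy}
h(g)\le\log(2+10r).
\end{equation}

The intervals $X_{w0}$ and $X_{w1}$ are disjoint and lie in the interior of $X_w$.
Also $X_{wi}\subseteq B_{wi}\subseteq X_w$. Hence
$$
K=\bigcap_n\bigcup_{|w|=n}X_w=\bigcap_n\bigcup_{|w|=n}B_w
$$
is a Cantor set. Each of its points has a unique address $\sigma\in\{0,1\}^{\mathbb N}$.

We call the intervals $L_w$ and $R_w$, and also $E_w$ for nonempty $w$, the \emph{pieces}.
They have disjoint interiors and cover $X\setminus K$. Each point outside $K$ has a neighbourhood that meets only
finitely many of them. For nonempty $w$ we have $g\circ\phi_w=\phi_w\circ G$ on $[0,1]$.
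So $g$ is affine on every piece, with rational coefficients, and expands it by a factor of at least $2+2r$.

\begin{definition}\label{chain}
\textbf{Chain.}

Let $A$ and $A'$ be nondegenerate compact rational intervals, each contained in a piece.
We write $A\to A'$ if $g(A)\supseteq A'$. A chain is a sequence $A_0\to A_1\to\cdots$.
\end{definition}

For a chain, the points $x$ with $g^k(x)\in A_k$ for $0\le k\le n$ form a rational interval of length at most $2^{-n}$,
which $g^n$ maps affinely onto $A_n$. So exactly one point follows an infinite chain, and it can be computed
from the chain. The finite chains can be computably enumerated.

\begin{lemma}\label{routes}
\textbf{Routes in the Tree.}
\begin{enumerate}[(a)]
\item If $w$ is the longest common prefix of $u$ and $v$, there is a chain from $L_u$ to $L_v$ inside $X_w$.
\item Every nondegenerate interval $J\subseteq X$ contains the first member of a chain ending at $L$.
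Since $g(L)=X$, the map $g$ is topologically exact (definition \ref{exact}).
\end{enumerate}
\end{lemma}
\begin{proof}
(a) It suffices to join $L_w$ and $L_{wi}$ in both directions inside $X_w$, for every word $w$ and $i=0,1$.
Since $g(L_w)\supseteq X_w$, we have $L_w\to L_{wi}$. For the way back from $w0$, note that
$$
L_{w0}\to\phi_{w0}([1,1+r])=\phi_w([z-r^2,z])\subseteq R_w .
$$
On $R_w$ the map $g$ is increasing and expanding, and it fixes the endpoint $\phi_w(z)$.
Repeatedly taking the image and intersecting with $R_w$ therefore continues the chain to $R_w$ itself.
Finally $R_w\to L_w$. For the way back from $w1$, note that
$$
L_{w1}\to\phi_{w1}([1,1+r])=\phi_{w0}([0,r])\subseteq E_{w0}.
$$
On $E_{w0}$ the map $g$ is increasing and expanding, and it fixes the endpoint $\phi_{w0}(0)$.
So the chain continues to $E_{w0}$, then to $L_{w0}$, and then to $L_w$ as before. All these intervals lie in $X_w$.

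(b) Choose a nondegenerate compact rational interval $A_0\subseteq J$ inside a piece.
Suppose $A_k$ has been chosen and $g(A_k)$ contains no whole piece. The interior of $g(A_k)$ then misses $K$,
as otherwise it would contain some $X_w$. It also contains at most one endpoint of a piece, since two
consecutive endpoints would bound a piece. So $g(A_k)$ is a union of at most two rational intervals, each inside a piece.
Let $A_{k+1}$ be a longest one. Then $|A_{k+1}|\ge(1+r)|A_k|$, so the process must stop.
When it does, the chain can be continued to a whole piece $E_w$, $L_w$ or $R_w$.
Each of these has an arrow to $L_w$, and (a) leads on to $L$.
\end{proof}

\begin{lemma}\label{thick}
\textbf{Making a Basin Large.}

Let $b\in K$ have address $\sigma$. Suppose there is a computable sequence of words $w(s)$, with $|w(s)|=s$,
such that each prefix of $\sigma$ is a prefix of $w(s)$ for all large $s$.
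Then from a nondegenerate compact rational interval $Q\subseteq X$ one can compute an increasing homeomorphism
$F_Q:Q\to[0,1]$ with
$$
\lambda\big(F_Q(Q\cap\mathcal B_g(b))\big)=1 .
$$
\end{lemma}
\begin{proof}
Let $J\subseteq X$ be a nondegenerate rational interval. By search, find a chain from a subinterval of $J$ to $L=L_{w(0)}$.
For each $s$, also find a route from $L_{w(s)}$ to $L_{w(s+1)}$ as in lemma \ref{routes}(a).
Given $\omega\in\{0,1\}^{\mathbb N}$, concatenate these chains, and just before the route that leaves $w=w(s)$ insert the loop
$$
L_w\to L_w\to R_w\to L_w\quad\text{if }\omega_s=0,\qquad\quad
L_w\to R_w\to R_w\to L_w\quad\text{if }\omega_s=1 .
$$
Let $\xi_J(\omega)\in J$ be the point that follows the resulting chain. The map $\xi_J$ is computable, uniformly in $J$.

For each prefix $v$ of $\sigma$, all late loops and routes lie in $X_v$. Hence $\xi_J(\omega)\in\mathcal B_g(b)$.

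The map $\xi_J$ is injective. The two loops have the same length, so the $s$-th loop starts at a time independent of $\omega$.
An orbit following both loops would visit $L_w\cap R_w=\{\phi_w(c)\}$ and be in $R_w$ one step later.
But $g(\phi_w(c))=\phi_w(\frac12)\notin R_w$.

Let $\nu_J$ be the distribution of $\xi_J(\omega)$ when the bits of $\omega$ are fair coin tosses.
It has no atoms and is concentrated on $J\cap\mathcal B_g(b)$. Approximating $\xi_J$ uniformly by functions of
finitely many bits gives computable upper and lower bounds for $\nu_J((-\infty,q])$ at each rational $q$.
These bounds converge to the true value because $q$ is not an atom.
So the distribution function of $\nu_J$ is computable, uniformly in $J$ (lemma \ref{facts}(b)).

Now list the nondegenerate compact rational subintervals $J_1,J_2,\dots$ of $Q$, and put $\mu=\sum_j2^{-j}\nu_{J_j}$.
This probability measure has no atoms, has support $Q$, and is concentrated on the basin.
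Its distribution function $F_Q$ is therefore a computable increasing homeomorphism, and it carries $\mu$ to $\lambda$.
\end{proof}

\subsection{Learning by a Change of Code}

It remains to move a point of $K$ to the prescribed target. This is where the failure of Kurtz randomness is used.

\begin{lemma}\label{embed}
\textbf{Enclosing a Null Set in a Tree.}

Let $P\subseteq(0,1)$ be an effectively closed null subset of $[0,1]$. There is a computable family of
nondegenerate compact rational intervals $Y_w$, with root $[0,1]$, such that:
\begin{enumerate}[(a)]
\item $Y_{w0}$ and $Y_{w1}$ are disjoint, lie in $\inter Y_w$, and are in the same left to right order as $X_{w0}$ and $X_{w1}$;
\item $P\subseteq\bigcup_{|w|=n}\inter Y_w$ for every $n$;
\item $\sum_{|w|=n}|Y_w|\to0$ as $n\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose level $n$ has been built, and let $|w|=n$. The set $P\cap Y_w$ is a compact null subset of $\inter Y_w$.
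So it is covered by the interiors of finitely many disjoint compact rational intervals in $\inter Y_w$,
of total length less than $|Y_w|/2$. By adding short intervals we can make their number $2^m$,
with the same $m\ge1$ for all words $w$ of length $n$. Such covers can be found by search (lemma \ref{facts}(d)).

Label these intervals $Y_{wv}$, for $|v|=m$, in the order of the intervals $X_{wv}$.
For $0<|v|<m$, let $Y_{wv}$ be the convex hull of its descendants at level $n+m$, enlarged by $(m-|v|)\eta$ on each side.
For a small enough rational $\eta>0$, conditions (a) and (b) hold up to level $n+m$.
The total length has been at least halved, so repeating the step gives (c).
\end{proof}

\begin{theorem}\label{main}
\textbf{Almost Sure Learning and its Exact Price.}
\begin{enumerate}[(i)]
\item A number $a\in[0,1]$ is learned almost surely by some learner if and only if it is limit computable
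and not Kurtz random.
\item If $a$ is not computable, every learner that learns it almost surely has entropy greater than $\log2$.
\item For every $\varepsilon>0$ there is a computable, topologically exact map $g:X\to X$, with $h(g)<\log2+\varepsilon$,
that has the following property. Every non-computable $a$ as in (i) is learned almost surely by
$\pi\circ g\circ\pi^{-1}$, for some computable homeomorphism $\pi:X\to[0,1]$.
Moreover $\pi$ can be chosen so that one orbit converging to $a$ is a computable sequence of dyadic rationals.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity in (i) is lemma \ref{nec}. A set of full measure is dense, so (ii) follows from theorem \ref{dense}.
A computable number is learned by a constant map, so sufficiency in (i) follows from (iii).

For (iii), take $g$ from definition \ref{model}, with $r$ so small that \eqref{entropy} gives $h(g)<\log2+\varepsilon$.
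Let $P$ be an effectively closed null set containing $a$. Intersecting it with a compact rational interval,
we may assume $P\subseteq(0,1)$. Take the intervals $Y_w$ from lemma \ref{embed}. The Cantor set
$$
K'=\bigcap_n\bigcup_{|w|=n}Y_w
$$
is null and contains $a$. Let $\sigma$ be the address of $a$ in $K'$, and let $b\in K$ have the same address.

Let $a_s\to a$ be a computable sequence of rationals. Let $w(s)$ be the first word of length $s$ for which $Y_{w(s)}$ is
nearest to $a_s$. The distance from $Y_{w(s)}$ to $a$ is at most $2|a_s-a|$. The intervals of any fixed level are
compact and disjoint, so each prefix of $\sigma$ is a prefix of $w(s)$ for all large $s$. Thus lemma \ref{thick} applies to $b$.

\emph{The conjugacy.}
Call the closures of the three components of $X_w\setminus(X_{w0}\cup X_{w1})$ the \emph{cells} of $w$.
Each cell $Q$ corresponds, in left to right order, to the closure $Q'$ of a component of $Y_w\setminus(Y_{w0}\cup Y_{w1})$.
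Define
$$
\pi(x)=\min Q'+|Q'|\,F_Q(x)\qquad(x\in Q),
$$
and let $\pi$ send each point of $K$ to the point of $K'$ with the same address.
The definitions agree at common endpoints of cells. They give an increasing bijection $X\to[0,1]$,
hence a homeomorphism, with $\pi(X_w)=Y_w$ and $\pi(b)=a$.

Replace $\pi$ on each $X_w$ with $|w|=n$ by the increasing affine map onto $Y_w$.
The result is glued from finitely many computable maps, uniformly in $n$, and it differs from $\pi$ by at most
$\max_{|w|=n}|Y_w|$. This bound is computable and tends to $0$, so $\pi$ is computable.

Hence $f=\pi\circ g\circ\pi^{-1}$ is a learner. Its basin $\mathcal B_f(a)=\pi(\mathcal B_g(b))$ has full measure in
every $Q'$, by lemma \ref{thick}. These intervals cover the complement of the null set $K'$.
So $f$ learns $a$ almost surely.

\emph{A dyadic orbit.}
The basin contains the computable point $x_0=\pi(\xi_X(000\dots))$. Since $a$ is not computable,
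the points $x_n=f^n(x_0)$ are distinct, and none is fixed. After dropping finitely many, they lie in $(0,1)$.

We define increasing homeomorphisms $\theta_n$ of $[0,1]$, each fixing $\Fix(f)$ pointwise, and dyadic rationals $d_n$.
They will satisfy $\theta_n\circ\dots\circ\theta_0(x_k)=d_k$ for $k\le n$.
At step $n$, the computable point $y=\theta_{n-1}\circ\dots\circ\theta_0(x_n)$ lies outside
$\Fix(f)\cup\{0,1,d_0,\dots,d_{n-1}\}$. Find a rational open interval $U\subseteq(0,1)$ around $y$ that misses this set.
Let $\theta_n$ be the identity outside $U$, send $y$ to a dyadic rational $d_n\in U$, and be affine on the two parts of
$U\setminus\{y\}$. Choose $d_n$ so close to $y$ that both slopes lie strictly between $\exp(-2^{-n})$ and $\exp(2^{-n})$.

Since $\theta_n$ moves points by at most $2^{1-n}$, the compositions converge to a computable map $\theta$.
It is a bi-Lipschitz homeomorphism with constant $e^2$, so it preserves null sets. Also $\theta(a)=a$ and $\theta(x_n)=d_n$.
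Replacing $\pi$ by $\theta\circ\pi$ finishes the proof.
\end{proof}

\begin{theorem}\label{sharp}
\textbf{The Threshold for Single Orbits is Sharp.}

There is a number that is not semicomputable but, for every $\varepsilon>0$, is learned from a rational start
by a learner of entropy less than $\log2+\varepsilon$.
\end{theorem}
\begin{proof}
There is a limit computable $t\in(0,1)$ that is not semicomputable \cite{awz}. It is irrational, so its binary digits
are limit computable. Double these digits and read them in base $3$. This gives a limit computable point $a$ of the
middle thirds Cantor set, which is effectively closed and null. The Cantor function is computable and nondecreasing
and sends $a$ to $t$, so $a$ is not semicomputable. Apply theorem \ref{main}(iii).
\end{proof}

\section{Chaos and Almost Sure Learning - A Summary}\label{summary}

The theorems relate the three themes of \cite{mg}: chaos, non-computable limits and self similarity.
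\begin{enumerate}
\item \emph{Chaos is required of the map, while its typical orbit converges.}
The learners of theorem \ref{main}(iii) are topologically exact, so a residual set of initial codes has dense orbits.
These orbits approach $a$, linger for arbitrarily long times, and leave again, much like the runs reported in \cite{mg}.
Yet they start from a null set. Self similarity is sufficient for the construction, since a single self similar map
serves every non-computable target.

\item \emph{The cost appears only at probability one.}
Let $a\in(0,1)$ be left computable, and take $f$ from lemma \ref{mono}. Given rationals $a<p<q<1$, change $f$ so that it
falls affinely to $0$ on $[p,q]$ and vanishes on $[q,1]$. The new map is monotone on its image $[0,p]$, so it has entropy $0$.
It learns $a$ with probability at least $1-(q-a)$, which can be made arbitrarily close to $1$.

For the halting number $\sum_{n\in H}2^{-n-1}$, where $H$ is the halting set, probability one is attainable.
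Indeed $H$ has an infinite decidable subset, and prescribing those digits defines an effectively closed null set.
But the entropy must then exceed $\log2$. For Chaitin's $\Omega$, which is left computable and Kurtz random \cite{dh},
probability one is not attainable at any entropy.

\item \emph{Continuously differentiable learners cannot do this.}
A non-computable fixed point $a$ is not isolated in $\Fix(f)$. If $f$ is $C^1$, then $f'(a)=1$ and $f$ is increasing near $a$.
Two nearby fixed points on the same side of $a$ then bound an invariant interval that misses the basin.
\end{enumerate}

The entropy bounds use the order of the interval, and we make no claim about them in higher dimensions.

\appendix
\section{Definitions Used}\label{app}

\begin{definition}\label{numbers}
\textbf{Classes of Numbers.}

A real number is limit computable if it is the limit of a computable sequence of rationals.
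It is left (right) computable if it is the supremum (infimum) of such a sequence.
It is semicomputable if it is left or right computable, and computable if it is both.
\end{definition}

\begin{definition}\label{comp}
\textbf{Computable Map.}

A real function on a compact rational interval is computable if an algorithm, given $n$, outputs a continuous
piecewise affine function with finitely many rational vertices that is uniformly within $2^{-n}$ of it.
\end{definition}

\begin{definition}\label{kurtz}
\textbf{Effective Sets and Kurtz Randomness.}

A subset of $[0,1]$ is effectively open if it is the union of a computably enumerable family of relatively open
rational intervals. Its complement is effectively closed. A number is Kurtz random if it belongs to no effectively
closed set of Lebesgue measure zero \cite{dh}.
\end{definition}

\begin{lemma}\label{facts}
\textbf{Standard Facts of Computable Analysis \cite{w}.}
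\begin{enumerate}[(a)]
\item Compositions of computable maps, and inverses of computable homeomorphisms, are computable.
So are values at computable points, and maxima, minima and integrals over intervals with computable endpoints.
All of this holds uniformly. Strict inequalities between computable numbers are semidecidable.
\item A continuous monotone function can be computed from its values at the rationals.
\item The supremum of a bounded computable sequence of reals is left computable. So is the supremum of a nonempty
effectively open set, or of any one of its components. The corresponding infima are right computable.
\item It is semidecidable whether finitely many rational open intervals cover a given effectively closed set.
An isolated point of an effectively closed set is computable.
\end{enumerate}
\end{lemma}

\begin{definition}\label{exact}
\textbf{Entropy and Exactness.}

Let $f$ be a continuous map of a compact interval $I$ into itself. Let $s(n,\delta)$ be the largest size of a set
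in which any two distinct points $x,y$ satisfy $|f^k(x)-f^k(y)|>\delta$ for some $k<n$. The topological entropy of $f$ is
$$
h(f)=\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\log s(n,\delta).
$$
The map is topologically exact if every nondegenerate interval has an iterate equal to $I$.
\end{definition}

\begin{lemma}\label{dyn}
\textbf{Standard Facts of Interval Dynamics \cite{bc,ru}.}

Let $f$ be a continuous interval map. All intervals below are compact and nondegenerate.
\begin{enumerate}[(a)]
\item If $f(A)\supseteq A'$, there is an interval $W\subseteq A$ with $f(W)=A'$ and $f(\inter W)=\inter A'$.
\item If $J$ contains $p$ intervals with disjoint interiors whose images under $f^n$ all contain $J$,
then $h(f)\ge\frac1n\log p$.
\item If $f$ is $C$-Lipschitz with $C\ge1$, then $h(f)\le\log C$. Monotone maps have entropy $0$.
Entropy is unchanged by topological conjugacy, and by restricting a map to its image.
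\end{enumerate}
\end{lemma}

\begin{thebibliography}{99}
\bibitem{awz} K. Ambos-Spies, K. Weihrauch and X. Zheng, \emph{Weakly computable real numbers},
J. Complexity 16 (2000), 676--690.
\bibitem{bbry} I. Binder, M. Braverman, C. Rojas and M. Yampolsky, \emph{Computability of Brolin--Lyubich measure},
arXiv:1009.3464.
\bibitem{bc} L. S. Block and W. A. Coppel, \emph{Dynamics in One Dimension}, Lecture Notes in Mathematics 1513, Springer, 1992.
\bibitem{bb} A. Boyarsky and W. Byers, \emph{Fullness of maps}, Canad. Math. Bull. 25 (1982), no. 3.
\bibitem{dh} R. G. Downey and D. R. Hirschfeldt, \emph{Algorithmic Randomness and Complexity}, Springer, 2010.
\bibitem{mg} N. Mondal and P. P. Ghosh, \emph{`Almost sure' chaotic properties of machine learning methods},
arXiv preprint, July 2014.
\bibitem{n} E. Neumann, \emph{Computational problems in metric fixed point theory and their Weihrauch degrees},
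arXiv:1506.05127.
\bibitem{rs} C. Rojas and M. Sablik, \emph{On the algorithmic descriptive complexity of attractors in topological dynamics},
arXiv:2311.15234.
\bibitem{ry} C. Rojas and M. Yampolsky, \emph{The computational capacity of the logistic family}, arXiv:2611.03028.
\bibitem{ru} S. Ruette, \emph{Chaos on the Interval}, University Lecture Series 67, American Mathematical Society, 2017.
\bibitem{w} K. Weihrauch, \emph{Computable Analysis}, Springer, 2000.
\end{thebibliography}

\end{document}
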